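# Sample-Path Throughput Optimality in a Single-Server Queue with Customer Abandonments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several classical scheduling policies are optimal along sample paths. We ask whether this strong form of optimality survives when customers have exponentially distributed patience times. For Erlang and hyperexponential service times with observable phases, it does. Under any arrival process, the Shortest Remaining Expected Processing Time (SREPT) policy can be coupled with any other non-anticipating policy so that it has completed at least as many customers at every time. The same holds for First Come First Served (FCFS) under every log-concave service density. For mixed Erlang service times, serving the most advanced customer has this property if and only if the number of phases is log-concave. The property does not extend to the queue length, or to known service times.

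## 1 Introduction

When customers leave after waiting too long, the order of service determines how many of them are served. A call center or an emergency department is often judged over a single shift, during which arrivals are neither Poisson nor stationary. The aim of this paper is to determine when one scheduling policy is best at all times simultaneously, whatever the arrivals.

Without abandonments, such results are classical. Schrage [13] proved that Shortest Remaining Processing Time (SRPT) minimizes the queue length on every sample path. When service times are unknown and have increasing hazard rate, FCFS stochastically maximizes the number of departures by any fixed time (see Hirayama and Kijima [7] and Righter and Shanthikumar [10]). Righter and Shanthikumar [11] showed that FCFS stochastically maximizes the whole departure process when the service density is log-concave. In these models a waiting customer never leaves, so two periods of service can be interchanged without changing who is present.

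Wu, Ayhan and Down [14] recently considered Poisson arrivals, exponential patience, and Erlang or hyperexponential service with observable phases. Their result is that SREPT maximizes the long-run average throughput. They work with the average-reward optimality equation, having remarked that abandonments seem to rule out the classical interchange arguments. This raises a question that does not appear to have been studied: do abandonments destroy sample-path optimality itself, or only its usual proof?

Much of the work on scheduling with abandonments is asymptotic or concerns relaxed problems; see Atar et al. [3], Dong and Ibrahim [5] and Aalto [1]. Exact results for preemptive priority rules with exponential service were obtained by Down et al. [6], Bhulai et al. [4] and Salch et al. [12]. These concern expected costs, and the last allows arbitrary release dates. Closest to our question is the work of Argon et al. [2] on a clearing system without preemption. They showed that a customer who has both the shortest service time and the shortest lifetime, in suitable stochastic orders, should be served first.

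We consider a single preemptive server and an arbitrary arrival process. Waiting customers abandon at rate $\theta\ge0$, and the customer in service abandons at rate $\theta_0\ge 0$. The model of [14] has $\theta_0=\theta$, and the other common convention is $\theta_0=0$. We call a policy *sample-path optimal* if it can be coupled with any other non-anticipating policy so that, almost surely, it has completed at least as many customers at every time.

We prove that SREPT is sample-path optimal, for all $\theta$ and $\theta_0$, in two cases. In the first, each customer needs a log-concave number of exponential phases, which includes Erlang service (Theorem 2.2). In the second, service is hyperexponential (Theorem 3.1). Taking expectations recovers both theorems of [14], on which our proofs do not rely. It also follows that FCFS is sample-path optimal for every log-concave service density (Corollary 2.1), which carries the single-queue result of [11] over to impatient customers.

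Three further results mark the boundary. For any $\theta>0$, log-concavity of the number of phases is necessary, even for optimality at each fixed time (Theorem 2.3). A conservation law prevents SREPT from stochastically minimizing the queue length (Corollary 4.1). Finally, SRPT is not sample-path optimal when service times are known (Example 4.1).

The proofs use backward induction over events, in the style of event-based dynamic programming [9]. The main idea is to attach abandonments in service to the service clock, so that they are interchanged along with the service. What remains is the risk that the postponed customer abandons while waiting. We control this risk with a second family of inequalities that is preserved by the dynamics.

## 2 Systems With Mixed Erlang Service Times

In this section each customer needs a random number $N\ge1$ of phases, each exponential with rate $\mu$. The Erlang-$K$ case is $N\equiv K$.

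### 2.1 Problem Formulation

Arrivals form a point process with finitely many points in bounded intervals, independent of the service and patience times. Batches are allowed. The decision maker sees each customer's *progress*, the number of phases completed, but does not see $N$. Finitely many customers with arbitrary progress may be present at time $0$.

Policies are non-anticipating and preemptive-resume. They may randomize, idle, or share the server. A customer holding a share $x$ of the server is served at speed $x$ and abandons at rate $x\theta_0+(1-x)\theta$. Let $D^\pi(t)$ be the number of service completions in $[0,t]$ under policy $\pi$. Let $\pi^*$ be the policy that serves a customer with the largest progress, breaking ties by order of arrival.

Put $f_y=P(N=y+1)$ and $h_y=P(N=y+1\mid N>y)$, with $h_y=1$ when $P(N>y)=0$. A customer with progress $y$ needs exactly $u\geq1$ more phases with probability
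$$g_y(u)=(1-h_y)\cdots(1-h_{y+u-2})\,h_{y+u-1}.$$
We say that $N$ is *log-concave* if its support is an interval of integers and $f_y^2\ge f_{y-1}f_{y+1}$ for all $y\ge1$. This is equivalent to $f_af_{b+1}\ge f_bf_{a+1}$ for all $a\ge b$, that is, to
$$h_a(1-h_b)h_{b+1}\ \ge\ h_b(1-h_a)h_{a+1}\qquad(a\ge b).\tag{1}$$
Log-concavity also gives $f_af_{b+k}\ge f_bf_{a+k}$ for every $k\ge 0$, that is,
$$h_a\,g_b(u)\ \ge\ h_b\,g_a(u)\qquad(a\ge b,\ u\ge1).\tag{2}$$
Summing (2) over $u$ shows that $h_y$ is nondecreasing. Thus $\pi^*$ is an SREPT policy, and it is FCFS when all customers start unserved. We assume that $N$ is log-concave until Section 2.3.

We use the following form of Strassen's theorem.

**Theorem 2.1** (Kamae et al. [8]) *Let $U$ and $U'$ be random elements of a Polish space with a closed partial order. They can be coupled so that $U\le U'$ almost surely if and only if $E\psi(U)\le E\psi(U')$ for every bounded measurable nondecreasing $\psi$.*

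Fix a horizon $H$. A *reward* is a bounded measurable function $\Phi$ of the completion epochs in $[0,H]$ that does not decrease when an epoch is added or moved earlier. It suffices to show that $\pi^*$ maximizes $E\Phi$ for every $H$ and every reward.

Indeed, list the completion epochs in increasing order as a point of the compact space $[0,\infty]^{\mathbb N}$, replacing those after $H$ by $\infty$. Theorem 2.1 then gives, for each $H$, a coupling in which every epoch under $\pi^*$ is no later than the corresponding epoch under $\pi$. Any weak limit point of these couplings as $H\to\infty$ satisfies $D^{\pi^*}(t)\ge D^\pi(t)$ for all $t$.

**A finite decision problem.** Condition on the arrival epochs. Let $L$ be the number of customers who are present initially or arrive in $[0,H]$, and label them $1,\dots,L$. Put $q=\mu/(\mu+\theta_0)$ and $\bar q=1-q$. We generate the system from two independent Poisson processes.

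- *Service ticks* occur at rate $\mu+\theta_0$. The customer in service completes a phase with probability $q$ and abandons with probability $\bar q$.
- *Patience ticks* occur at rate $L\theta$. A label is drawn uniformly, and the customer with that label abandons if it is present and waiting.

Now condition on the tick epochs too, and reveal them to the decision maker. This leaves a fixed calendar of arrivals and ticks at times $t_1\le\dots\le t_M$, with $t_0=0$. At each tick the decision maker idles or *names* the customer in service. Every original policy induces a policy for this finite Markov decision process, with sharing represented by randomization. Since $\pi^*$ ignores the calendar, it suffices to prove that it is optimal for every calendar.

**Notation for states.** We write a state as a monomial in commuting variables. Each customer with progress $y$ contributes a factor $e_y$, and each past completion at time $s$ contributes a factor $z_s$. For example, $z_se_2e_0^2$ has one past completion and three customers. An arrival multiplies the state by $e_0$. A service tick at time $t$ replaces the named factor $e_y$ by
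$$T_y^t:=qh_y\,z_t+q(1-h_y)\,e_{y+1}+\bar q.$$

Let $V_n(m)$ be the optimal expected reward when the state after the $n$th event is $m$, and extend $V_n$ linearly to polynomials. At stage $n$ we consider only states whose recorded epochs are at most $t_n$ and whose customers, together with the future arrivals, number at most $L$. We write $P\succeq_n Q$ if $V_n(Pr)\ge V_n(Qr)$ for every monomial $r$ for which both sides are defined. This relation is preserved under addition and under multiplication by polynomials with nonnegative coefficients.

The first lemma is proved in the Appendix.

**Lemma 2.1** *For $y\ge0$ and $s\le t\le t_n$,*
$$z_s\succeq_n z_t\succeq_n e_{y+1}\succeq_n e_y\succeq_n1\qquad\text{and}\qquad T_y^t\succeq_n e_y.$$

### 2.2 Optimality of the SREPT policy

Let $(O_n)$ be the statement that $\pi^*$ attains $V_k$ in every state for all $k\ge n$. It is trivial for $n=M$, and we will show that $(O_n)$ implies $(O_{n-1})$.

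We use the following observation repeatedly. Assume $(O_n)$, and let $P$ be a linear combination of states. Form $P'$ by applying event $n+1$ to each term, using the action of $\pi^*$ in the negative terms and any action in the positive terms. Then
$$V_n(P)\ge V_{n+1}(P').\tag{3}$$

For $a\ge b$, the advantage of naming $e_a$ rather than $e_b$ at a service tick at time $s$ is
$$X(a,b,s):=T_a^s\,e_b-e_a\,T_b^s.$$
We must show that this is nonnegative when $a$ is the largest progress present. The next lemma handles terms that differ only in a recorded completion epoch.

**Lemma 2.2** *Assume $(O_n)$. Let $a\ge b$, $s\le t\le t_n$, and let $c,d\ge0$ satisfy $ch_b\ge dh_a$. If $d=0$ or $h_b>0$, then*
$$(z_s-z_t)(c\,e_b-d\,e_a)\succeq_n0.$$

*Proof.* The case $d=0$ follows from Lemma 2.1, so let $h_b>0$. Fix a monomial $r$. List the progress levels in $e_ar$ as $a_1\ge\dots\ge a_k$ and those in $e_br$ as $b_1\ge\dots\ge b_k$. Wherever the lists differ, $b\le b_i<a_i\le a$, and the product of the ratios $h_{a_i}/h_{b_i}$ over these indices telescopes to $h_a/h_b$. By (2), for every $u=(u_1,\dots,u_k)$,
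$$d\prod_i g_{a_i}(u_i)\ \le\ d\,\frac{h_a}{h_b}\prod_i g_{b_i}(u_i)\ \le\ c\prod_i g_{b_i}(u_i).$$

Under $\pi^*$, customers are served in list order without preemption, and later arrivals join behind them. Given the vector $u$ of remaining phases, the future completion epochs therefore have the same law for both lists. Let $\Psi(u)\ge0$ be the conditional expected gain from recording $s$ rather than $t$. Then
$$V_n\big((z_s-z_t)(ce_b-de_a)r\big)=\sum_u\Big(c\prod_i g_{b_i}(u_i)-d\prod_i g_{a_i}(u_i)\Big)\Psi(u)\ge0.\qquad\square$$

If the second customer abandons while waiting, $X$ turns into a polynomial of a different form. To describe it, put
$$\Lambda(a,b):=q(1-h_a)\,e_{a+1}+\bar q\,e_b-(1-qh_b)\,e_a,$$
$$Z(a,b,y,\rho,s):=\Lambda(a,b)+q\,z_s\big(\rho\,e_y-h_b\,e_a+h_a-\rho\big).$$
Only the case $y=b$, $\rho=h_a$ arises from $X$. The other values of $y$ and $\rho$ are needed to close the induction. In both proofs below we write $\kappa=q(1-h_a)$.

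#### 2.2.1 Proof of $V_n(Zr)\ge0$

**Lemma 2.3** *Assume $(O_n)$. Let $s\le t_n$ and*
$$b\le y\le a,\qquad 0\le\rho\le h_a,\qquad \rho h_y\ge h_ah_b.\tag{4}$$
*Then $V_n\big(Z(a,b,y,\rho,s)\,r\big)\ge0$ for every monomial $r$ in which no progress exceeds $a$.*

*Proof.* We use backward induction on $n$. At $n=M$ the remaining customers do not affect the reward. Setting every $e$ equal to $1$ turns $Z$ into $q(h_a-h_b)(z_s-1)$, which is $\succeq_M0$.

Let $n<M$ and $t=t_{n+1}$. If the next event is an arrival, it only replaces $r$ by $re_0$. If it is a tick, name in each term the customer that appears in $Z$, and idle in the term that has none. Both negative terms contain $e_a$, so (3) applies. A patience tick then leaves $Z$ unchanged and replaces $r$ by a convex combination of monomials dividing $r$. The induction hypothesis settles this case.

Consider a service tick. Direct expansion shows that $\Lambda(a,b)$ becomes
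$$\begin{aligned}\kappa T_{a+1}^t+\bar qT_b^t-(1-qh_b)T_a^t={}&\kappa\Lambda(a+1,b)+qz_t\big(\kappa h_{a+1}+\bar qh_b-h_a+qh_ah_b\big)\\&+q\bar q\big[(1-h_b)(e_{b+1}-e_b)+(h_a-h_b)(e_b-1)\big].\end{aligned}\tag{5}$$
The second line is $\succeq_{n+1}0$ by Lemma 2.1.

The factor multiplying $qz_s$ in $Z$ becomes
$$q(\rho h_y-h_ah_b)z_t+q\rho(1-h_y)e_{y+1}-\kappa h_be_{a+1}+\sigma,\qquad \sigma:=\bar q(\rho-h_b)+h_a-\rho.$$
By (4) and $z_t\succeq_{n+1}e_{y+1}$, this is $\succeq_{n+1}$
$$c\,e_{y+1}-\kappa h_b\,e_{a+1}+\sigma,\qquad c:=q(\rho-h_ah_b)\ge q\rho(1-h_y).$$
We claim that
$$\sigma\ge0\qquad\text{and}\qquad c\,h_{y+1}\ge\kappa h_bh_{a+1}.\tag{6}$$
Both are clear if $h_b=0$. Otherwise $h_a\ge h_y\ge h_b>0$, and (4) gives $\rho\ge h_b$, so $\sigma\ge0$. Moreover, by (1) and (4),
$$ch_{y+1}\ge q\rho(1-h_y)h_{y+1}\ge q\,\frac{\rho h_y}{h_a}(1-h_a)h_{a+1}\ge\kappa h_bh_{a+1}.$$

By (6) and Lemmas 2.1 and 2.2, replacing the factor $z_s$ by $z_t$ can only lower the value. Adding the first line of (5), we obtain the lower bound
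$$\kappa\Lambda(a+1,b)+qz_t\big(c\,e_{y+1}-\kappa h_be_{a+1}+\kappa h_{a+1}-c\big).$$
Since $e_{y+1}\succeq_{n+1}1$, we may also replace $c$ by $c':=\min\{c,\kappa h_{a+1}\}$. If $\kappa=0$, the result is zero. Otherwise it equals
$$\kappa\,Z(a+1,b,y+1,c'/\kappa,t).$$
These parameters satisfy (4), by (6) and $h_{y+1}\ge h_b$. The induction hypothesis completes the proof. $\square$

#### 2.2.2 Proof of $V_n(Xr)\ge0$

**Lemma 2.4** *Assume $(O_n)$. Let $a>b$ and $s\le t_n$. Then $V_n\big(X(a,b,s)\,r\big)\ge0$ for every monomial $r$ in which no progress exceeds $a$.*

*Proof.* Written out,
$$X=\kappa\,e_{a+1}e_b+(qh_az_s+\bar q)\,e_b-e_a\big(q(1-h_b)e_{b+1}+qh_bz_s+\bar q\big).$$
We again use backward induction. At $n=M$ this reduces to $q(h_a-h_b)(z_s-1)\succeq_M0$, and arrivals are handled as before.

At a tick at time $t=t_{n+1}$, name $e_{a+1}$ in the first term, $e_b$ in the other positive terms, and $e_a$ in the negative terms. Since $b+1\le a$, inequality (3) applies.

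Consider a patience tick. Each customer of $r$ is removed with probability $1/L$. With probability $1/L$, the second customer is instead removed from the terms $e_{a+1}e_b$ and $e_ae_{b+1}$, and the other terms are unchanged. This last outcome turns $X$ into
$$\kappa e_{a+1}+(qh_az_s+\bar q)e_b-(1-qh_b+qh_bz_s)e_a=Z(a,b,b,h_a,s).$$
Thus $Xr$ becomes a convex combination of $Z(a,b,b,h_a,s)\,r$ and polynomials $Xr'$ with $r'$ dividing $r$. Lemma 2.3 and the induction hypothesis apply.

At a service tick, $X$ becomes $\kappa T_{a+1}^te_b+(qh_az_s+\bar q)T_b^t-T_a^tT_b^s$. Using $T_b^s=T_b^t+qh_b(z_s-z_t)$, we can write this as
$$\kappa X(a+1,b,t)+q(z_s-z_t)\big(h_aT_b^t-h_bT_a^t\big).$$
The first term is covered by the induction hypothesis. In the second,
$$h_aT_b^t-h_bT_a^t=q\big[h_a(1-h_b)e_{b+1}-h_b(1-h_a)e_{a+1}\big]+\bar q(h_a-h_b).$$
By (1), Lemma 2.2 applies to the bracket, and Lemma 2.1 applies to the constant. Hence the second term is $\succeq_{n+1}0$. $\square$

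We can now prove the main result of this section.

**Theorem 2.2** *Suppose that $N$ is log-concave, as it is for Erlang service. Then the SREPT policy $\pi^*$ is sample-path optimal for every arrival process, every initial state, and all $\theta,\theta_0\ge0$.*

*Proof.* Assume $(O_n)$ with $n\geq1$, and let $m$ be the state just before event $n$. There is nothing to decide if the event is an arrival or $m$ has no customers. Otherwise let $a$ be the largest progress in $m$.

At a service tick, naming $e_a$ is at least as good as idling, by Lemma 2.1. It is at least as good as naming $e_b$ with $b<a$, by Lemma 2.4.

At a patience tick, naming $e_a$ rather than $e_b$ changes the value by $V_n(m/e_b-m/e_a)/L$. Naming $e_a$ rather than idling changes it by $V_n(m-m/e_a)/L$. Both quantities are nonnegative by Lemma 2.1.

Hence $(O_{n-1})$ holds. By induction $(O_0)$ holds for every calendar and every reward, which suffices by Section 2.1. $\square$

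In particular, $\pi^*$ maximizes $ED^\pi(t)$ for each $t$, and hence the long-run average throughput. The proof does not use the law of the calendar, so $\theta$ may also be a locally integrable function of time.

The following corollary, proved in the Appendix, removes the phases from the model.

**Corollary 2.1** *Suppose that service times are i.i.d. with a log-concave density, that all customers start unserved, and that the decision maker sees attained but not remaining service times. Then FCFS is sample-path optimal for every arrival process and all $\theta,\theta_0\ge0$.*

### 2.3 Necessity of log-concavity

We now allow $N$ to have any distribution on the positive integers.

**Theorem 2.3** *Fix $\theta>0$ and $\theta_0\ge0$. The following are equivalent.*

*(i) $N$ is log-concave.*

*(ii) $\pi^*$ is sample-path optimal for every arrival process and every initial state.*

*(iii) From every initial state with two customers, and with no arrivals, $\pi^*$ maximizes $P(D^\pi(t)=2)$ for every $t$.*

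*Proof.* Theorem 2.2 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate.

Suppose that (1) fails for some $a>b$. Then $h_a<1$, so both progress levels are possible. Start with customers of progress $a$ and $b$. Let $\pi$ serve the second customer for one phase and then give priority to the first.

Let $u_1,u_2$ be the numbers of remaining phases, and put $k=u_1+u_2$. If nobody abandons, the first completion occurs at the end of the $j$th phase served. Under $\pi^*$ we have $j=u_1$. Under $\pi$ we have $j=1$ if $u_2=1$, and $j=u_1+1$ otherwise. Given $(u_1,u_2)$, both customers complete by time $t$ with probability
$$w_{k,j}(t)=E\big[e^{-\theta_0\tau_k-\theta\tau_j}\mathbf 1\{\tau_k\le t\}\big],$$
where $\tau_1<\tau_2<\cdots$ are the points of a Poisson process of rate $\mu$.

The policies have the same $j$ when $k=2$. As $t\to0$, we have $w_{3,1}(t)-w_{3,2}(t)=\theta\mu^3t^4/24+O(t^5)$. For $k\ge4$, changing $j$ changes $w_{k,j}(t)$ by at most $\theta t\,P(\tau_4\le t)=O(t^5)$. Therefore
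$$P(D^{\pi^*}(t)=2)-P(D^\pi(t)=2)=\frac{\theta\mu^3t^4}{24}\Big[h_a(1-h_b)h_{b+1}-h_b(1-h_a)h_{a+1}\Big]+O(t^5).$$
This is negative for small $t$, so (iii) fails. $\square$

For example, let $N$ equal $1,2,3$ with probabilities $\frac12,\frac14,\frac14$. The hazards $\frac12,\frac12,1$ are nondecreasing, but (1) fails for $a=1$, $b=0$. So an increasing hazard rate, which suffices for optimality at each fixed time when customers are patient, does not suffice for any $\theta>0$.

## 3 Hyperexponential Service Times

Suppose now that a customer belongs to class $k$ with probability $p_k$, and then has an exponential service time with rate $\mu_k$, where $\mu_1>\dots>\mu_K>0$. Classes are observed. Here $\pi^*$ denotes SREPT, which serves a customer with the smallest class index.

We use the construction of Section 2.1 with $\mu=\mu_1$ and $h_k=\mu_k/\mu$. The variable $e_k$ now denotes a class $k$ customer, an arrival multiplies the state by $\sum_kp_ke_k$, and
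$$T_k^t=qh_kz_t+q(1-h_k)e_k+\bar q.$$
The proof of Lemma 2.1 gives $z_s\succeq_n z_t\succeq_ne_a\succeq_ne_b\succeq_n1$ for $a<b$, and $T_k^t\succeq_ne_k$. For $a<b$, put $\delta=h_a-h_b>0$ and
$$X:=T_a^se_b-e_aT_b^s=qz_s(h_ae_b-h_be_a)-q\delta\,e_ae_b+\bar q(e_b-e_a).$$
Arrivals can now preempt both customers, so we need the inequality for every $r$.

**Lemma 3.1** *Assume $(O_n)$. For $a<b$ and $s\le t_n$, we have $X\succeq_n0$.*

*Proof.* We use backward induction. At $n=M$, $X$ reduces to $q\delta(z_s-1)\succeq_M0$. An arrival affects only the multiplier $r$. For a tick at time $t=t_{n+1}$ there are two cases.

*Case 1: $r$ contains a customer of class at most $a$.* Name a customer of $r$ with the smallest class index in every term. This is the action of $\pi^*$, so (3) applies. A service tick affects only $r$.

A patience tick may remove a customer of $r$, which again affects only $r$. It may also remove $e_a$ or $e_b$ from $X$, each with probability $1/L$. The sum of the two resulting polynomials is
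$$X+q\delta\,(z_s-e_a+e_ae_b-e_b).$$
This is $\succeq_{n+1}0$ by the induction hypothesis and the relations $z_s\succeq_{n+1}e_a\succeq_{n+1}1$.

*Case 2: $r$ contains no such customer.* Name $e_a$ in the negative terms and $e_b$ in the positive terms. Again (3) applies. A patience tick either affects only $r$ or removes $e_b$ from the term $e_ae_b$. The latter gives $X+q\delta\,e_a(e_b-1)\succeq_{n+1}0$.

A service tick turns $X$ into
$$qz_s(h_aT_b^t-h_bT_a^t)-q\delta\,T_a^te_b+\bar q(T_b^t-T_a^t)=q(1-h_a)X+q\delta(z_s-z_t)(qh_ae_b+\bar q).$$
Both terms on the right are $\succeq_{n+1}0$. $\square$

**Theorem 3.1** *For hyperexponential service times with observable classes, SREPT is sample-path optimal for every arrival process, every initial state, and all $\theta,\theta_0\ge0$.*

*Proof.* Repeat the proof of Theorem 2.2, with $a$ the smallest class index present and Lemma 3.1 in place of Lemma 2.4. $\square$

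## 4 Limits of Sample-Path Optimality

In this section $\theta_0=\theta>0$. Without abandonments, maximizing completions is the same as minimizing the queue length. With abandonments the two objectives differ, because of the following conservation law.

**Lemma 4.1** *Start with finitely many customers whose remaining service times $S_i$ have finite means, and let there be no arrivals. Under every non-idling policy, the time $\tau$ at which the system empties satisfies*
$$Ee^{\theta\tau}=1+\theta\sum_iES_i.$$

*Proof.* Let $x_i(t)$ be the share of the server held by customer $i$. Since the policy does not idle,
$$e^{\theta\tau}-1=\theta\sum_i\int_0^\infty e^{\theta t}x_i(t)\,dt.$$
Let $R_i$ be the patience time of customer $i$. Define $\tilde x_i(t)$ as its share when $R_i$ is replaced by $\infty$ and all other random inputs are kept. The policy is non-anticipating, so $x_i(t)=\tilde x_i(t)\mathbf 1\{R_i>t\}$. Since $\tilde x_i$ is independent of $R_i$, we get $E[e^{\theta t}x_i(t)]=E\tilde x_i(t)$. Finally, $\int_0^\infty\tilde x_i(t)\,dt=S_i$. $\square$

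**Corollary 4.1** *Let service be Erlang-$K$ or hyperexponential with $K\ge2$, and let there be no arrivals. There are an initial state, a policy $\pi$ and a time $t$ such that the system is strictly more likely to be empty at time $t$ under $\pi$ than under SREPT.*

*Proof.* Take two customers, and put $\ell_i(x)=1-Ee^{-xS_i}$. Suppose customer 1 has priority. It stays for an expected time $\ell_1(\theta)/\theta$, and customer 2 is still present when it leaves with probability $1-\ell_1(2\theta)/2$. Hence
$$\theta E\tau=\ell_1(\theta)+\ell_2(\theta)-\tfrac12\ell_1(2\theta)\ell_2(\theta).$$
The two priority orders therefore give different means whenever the ratios $\ell_i(2\theta)/\ell_i(\theta)$ differ.

For one exponential phase of rate $\mu$, this ratio is $2(\mu+\theta)/(\mu+2\theta)$, which is strictly increasing in $\mu$. For two phases it is multiplied by $2(\mu+\theta)^2/\big((\mu+2\theta)(2\mu+\theta)\big)<1$. So choose customers from two different classes, or customers with one and two remaining phases.

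The emptying times under the two orders then have different laws. By Lemma 4.1 they have the same finite value of $Ee^{\theta\tau}$. Neither can therefore be stochastically smaller than the other. $\square$

Sample-path optimality can also fail when customers arrive with different, known service times.

**Example 4.1** Customers of sizes $3$ and $4$ are present at time $0$, and a customer of size $1$ arrives at time $1$. Under SRPT, two completions by time $5$ occur, up to a null event, only if the size-1 customer survives for one unit of time and the size-3 customer survives until time $4$. This has probability $e^{-5\theta}$.

Instead, serve the size-4 customer during $[0,1]$ and the new customer during $[1,2]$. At time $2$, any surviving original customer has three units of work left; serve one of them. Two completions by time $5$ now have probability at least
$$e^{-\theta}\big(2e^{-2\theta}-e^{-4\theta}\big)e^{-3\theta}=e^{-5\theta}\big(2e^{-\theta}-e^{-3\theta}\big).$$
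This exceeds $e^{-5\theta}$ whenever $0<\theta<\log\frac{1+\sqrt5}{2}$. Thus SRPT is not sample-path optimal for any sufficiently small positive abandonment rate.

## 5 Concluding Remarks

For Erlang and hyperexponential service, the throughput optimality of SREPT holds at all times simultaneously and for arbitrary arrivals. Within the mixed Erlang family, log-concavity is exactly the condition under which serving the most advanced customer has this property. The conclusion concerns service completions and does not carry over to the queue length.

We have not treated hyperexponential service with unobserved classes, for which the service density is log-convex. Whether the least attained service policy is then sample-path optimal in the presence of abandonments remains open.

## Appendix

**Proof of Lemma 2.1**

For each inequality, the decision maker in the better state imitates an optimal policy for the worse state. It simulates any customer it lacks, and idles whenever the imitated policy names that customer. Both systems use the same labels at patience ticks, so all other customers evolve identically.

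For $e_y\succeq_n1$, the extra customer is never named.

For $z_t\succeq_ne_y$, the simulated customer produces at most one completion, and not before time $t$. The relation $z_s\succeq_nz_t$ follows from the monotonicity of $\Phi$.

For $e_{y+1}\succeq_ne_y$, give the two versions of the customer the same ticks and the same abandonment outcomes. At each phase ending, decide completion with a common uniform random variable. Since $h$ is nondecreasing, the real customer completes no later than its counterpart. If it completes first, the counterpart is simulated from then on.

For $T_y^t\succeq_ne_y$, regard the better state as one in which the outcome of the customer's next service tick has been drawn in advance. The decision maker disregards this outcome until the imitated policy first names the customer at a service tick. It idles at that tick and passes the outcome to the imitated policy. The two states then agree, except that a completion may have been recorded earlier in the real system. If that tick never comes, the customer contributes no completion in the imitated system.

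In every case the real completion epochs give at least as large a reward. $\square$

**Proof of Corollary 2.1**

Let $S$ have log-concave density $\varphi$, and put $N_\mu=\lceil\mu S\rceil$. The function $x\mapsto\int_x^{x+1/\mu}\varphi$ is a convolution of log-concave functions and is therefore log-concave. Sampling it at the points $k/\mu$ shows that $N_\mu$ is log-concave.

The sum of $N_\mu$ exponential phases of rate $\mu$ has density
$$\varphi_\mu(x)=E\Big[\mu\int_{J/\mu}^{(J+1)/\mu}\varphi(v)\,dv\Big],\qquad J\sim\text{Poisson}(\mu x).$$
The density $\varphi$ is bounded and continuous except at no more than two points. Hence $\varphi_\mu\to\varphi$ almost everywhere as $\mu\to\infty$, and in $L^1$ by Scheffé's lemma.

Fix the arrivals, a horizon, a reward and a policy $\pi$. Extend $\pi$ in any admissible way to histories that are impossible under $\varphi$. It is then a policy for the mixed Erlang system that ignores the phases. By Theorem 2.2, its expected reward under $\varphi_\mu$ is at most that of FCFS.

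For each of these two policies, the expected reward given the $L$ service times is a bounded function that does not depend on the service distribution. The product densities converge in $L^1$, so the inequality also holds under $\varphi$. The coupling follows as in Section 2.1. $\square$
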